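# The Exact Noise Level of Adaptively Selected Covariates, with Applications to Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for principal component regression (PCR) rest on the operator norm of the covariate noise. When actions are chosen after looking at the noisy covariates, the noise vectors that belong to one action become dependent. Agarwal, Harris, Whitehouse and Wu therefore bound their norm by that of all the noise seen so far. We determine the exact worst case over adaptive policies for Gaussian noise in high dimension. It solves a scalar differential equation, and a greedy policy attains it. When the action is taken at a rate bounded below, the answer has a closed form and holds uniformly over time. It lies strictly above the Marchenko–Pastur edge at every aspect ratio, so a policy can manufacture a spurious factor from pure noise. As a first application, we obtain the smallest valid cutoff for choosing the rank in panel data with adaptive assignment. As a second, we find the exact signal strength at which the subspace learned by PCR for a seldom-selected action withstands every policy. This phase transition is discontinuous.

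## 1 Introduction

A spectral method can separate signal from noise only if the noise is not too large. In adaptive error-in-variables regression, a learner sees $Z_n=X_n+\epsilon_n\in\mathbb R^d$, chooses an action $a_n$, and observes an outcome that is linear in $X_n$. The true covariates $X_n$ lie in a low-dimensional subspace. PCR estimates the slope of action $a$ from the leading principal components of the covariates that received $a$. Its accuracy is governed by $\|\mathcal E_n(a)\|_{op}$, where $\mathcal E_n(a)$ collects the noise vectors of those rounds.

Suppose the action was taken $c_n(a)$ times and the noise is standard Gaussian. If the assignments ignore the noise, this norm is close to $\sqrt{c_n(a)}+\sqrt d$. Agarwal et al. [1] point out that adaptivity makes the rows dependent, and they use the norm of the entire noise matrix, about $\sqrt n+\sqrt d$. They call this substitution the price of adaptivity.

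We ask where the truth lies. **Exactly how large can an adaptive policy make $\|\mathcal E_n(a)\|_{op}$, and when does the resulting noise displace the signal?** The constant factor matters here, because it decides whether a principal component is signal or noise.

### 1.1 Contributions

1. **The exact noise level.** Suppose $a$ is taken with conditional probability at least $p$ in every round. Let $g\sim N(0,1)$, choose $\tau$ with $\mathbb P(|g|>\tau)=p$, and put $\nu=\mathbb E[g^2\mid |g|>\tau]-1$. With $\kappa=c_n(a)/d$, the largest possible value of $\|\mathcal E_n(a)\|_{op}^2/d$ is asymptotically
$$
\frac{(1+y)(\kappa+y)}{y},\qquad\text{where}\qquad \kappa=\int_0^1\Big(\frac{yu^\nu}{1+y-yu^\nu}\Big)^2du .
$$
The bound holds at all times simultaneously, and one policy attains it at all times (Theorem 3.1). We also solve the problem with no restriction on the rates (Theorem 3.2 and Corollary 3.3).

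2. **Spurious factors in panel data.** The formula is the smallest singular value cutoff that never retains a noise component. We also show that the spurious component can hide a factor that would be visible under randomized assignment (Section 4).

3. **A sharp threshold for seldom-selected actions.** When an action is taken at most $m\ll n$ times and $d\asymp m\log(n/m)$, we find the exact signal strength at which the learned subspace can lose a direction of the true one (Theorem 5.1).

These results are asymptotic in $d$ and assume isotropic Gaussian noise. The bounds of [1] hold in finite samples and for subGaussian noise.

### 1.2 Related Work

**Error-in-variables regression.** The adaptive model is from [1]. Green and Romanov [2] give exact asymptotics for PCR with independent samples. Guo, Xu and Murphy [3] show that choosing actions from noisy contexts invalidates the usual measurement error correction.

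**Spectra under selection.** The closest work is by Manikantan and Bhattacharjee [4], who study arms selected from Gaussian candidates. They prove universality of the bulk spectrum, and show that directional selection creates an outlier above a threshold of the classical BBP type [5–7]. Our Lemma B.1 is a bulk statement in the same spirit. To our knowledge, the largest eigenvalue over *all* adaptive policies has not been determined before. It is strictly larger than the value for a fixed direction, and there is no threshold for its appearance. Rows selected in hindsight are studied in [8–10]. Sharp online limits are known for the largest *average* of a submatrix [11].

**Techniques.** Following an extreme eigenvalue through rank-one updates is the idea of the barrier method [12, 13]. We combine it with the differential equation method [14], which Kızıldağ and Li [15] apply to a greedy algorithm for matrix discrepancy. The construction in Lemma C.1 is a discrete Gaussian form of Föllmer's drift; see [16].

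## 2 Setting and Background

**Notation.** Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in decreasing order. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over the environments and policies under discussion.

### 2.1 Problem Setup

In round $n$ the environment chooses $X_n$ in a subspace $W^*$ of fixed dimension $r$, with projection $P$. The learner observes $Z_n=X_n+\epsilon_n$, chooses $a_n$, and receives $\langle\theta(a_n),X_n\rangle$ plus noise, where $\theta(a)\in W^*$. Both parties may use the past. Let $\mathcal F_n$ be the history through round $n$, including the noise.

**Assumption 2.1 (Gaussian covariate noise).** $\epsilon_n\sim N(0,I_d)$ is independent of $(\mathcal F_{n-1},X_n)$.

Fix an action $a$ and put $I_n=\mathbf 1\{a_n=a\}$ and $c_n=c_n(a)=\sum_{i\le n}I_i$. The matrices $\mathbf X_n(a)$, $\mathbf Z_n(a)$ and $\mathcal E_n(a)$ have one row for each $i\le n$ with $I_i=1$. Define
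$$
S_n=\sum_{i\le n}I_i\epsilon_i\epsilon_i^\top,\qquad p_n=\mathbb P(a_n=a\mid\mathcal F_{n-1}).
$$
Thus $\lambda_1(S_n)=\|\mathcal E_n(a)\|_{op}^2$. The *selection rate* $p_n$ is averaged over $Z_n$, so a lower bound on it still allows deterministic policies.

For $g\sim N(0,1)$, define $\tau(p)$ by $\mathbb P(|g|>\tau(p))=p$, and let
$$\psi(p)=\mathbb E\big[g^2\mathbf 1\{|g|>\tau(p)\}\big].$$
This function is continuous and concave, with $p\le\psi(p)\le\min\{1,\sqrt{3p}\}$. For every $\mathcal F_{n-1}$-measurable unit vector $v$,
$$
\mathbb E[I_n\langle\epsilon_n,v\rangle^2\mid\mathcal F_{n-1}]\le\psi(p_n).\tag{1}
$$
Indeed, $I_n(\langle\epsilon_n,v\rangle^2-\tau^2)\le(\langle\epsilon_n,v\rangle^2-\tau^2)_+$ for $\tau=\tau(p_n)$.

**Definition 2.2 (Greedy policy).** Given predictable rates $(p_n)$, take action $a$ exactly when $|\langle\epsilon_n,v\rangle|>\tau(p_n)$, where $v$ is a top unit eigenvector of $S_{n-1}$.

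When $X_n=0$, this rule scores each arrival on the first principal component of those already selected. In a general environment it can be run on $P^\perp Z_n=P^\perp\epsilon_n$. This replaces $d$ by $d-r$ and changes none of the limits below.

### 2.2 Principal Component Regression

Let $\widehat P_n(a)$ project onto the top $r$ right singular vectors of $\mathbf Z_n(a)$. PCR regresses the outcomes on $\mathbf Z_n(a)\widehat P_n(a)$, possibly with a ridge penalty. Its estimate lies in the range of $\widehat P_n(a)$, so
$$
\|\widehat\theta_n(a)-\theta(a)\|\ge\|(I-\widehat P_n(a))\theta(a)\|.\tag{2}
$$

### 2.3 Noise Level and Signal Strength

Define
$$
e(\kappa)=(1+\sqrt\kappa)^2,\qquad F(\kappa,y)=\frac{(1+y)(\kappa+y)}y .
$$
With $\kappa d$ independent rows, the noise has squared norm about $d\,e(\kappa)$. A rank-one signal with squared singular value $yd$ is visible exactly when $y>\sqrt\kappa$, and it then produces a squared singular value near $dF(\kappa,y)$ [5–7].

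For $z>e(\kappa)$, let $y(\kappa,z)$ be the root $y>\sqrt\kappa$ of $F(\kappa,y)=z$. For $1\le z\le e(\kappa)$, set $y(\kappa,z)=\sqrt\kappa$. This function is continuous and nondecreasing in $z$, and
$$
z-1\le(2+\sqrt\kappa)\,y(\kappa,z).\tag{3}
$$
Finally, put $H(\kappa,z)=1+1/y(\kappa,z)$. This is nonincreasing in $z$. By (3), it is bounded and uniformly continuous on compact subsets of $\{\kappa\ge0,\ z>1\}$.

## 3 Exact Bounds for Adaptively Selected Noise

We begin with the closed form. For $\nu,\kappa>0$, let $y_\nu(\kappa)$ be the unique $y>0$ with
$$
\kappa=\int_0^1\Big(\frac{yu^\nu}{1+y-yu^\nu}\Big)^2du .\tag{4}
$$
Put $\Lambda_\nu(\kappa)=F(\kappa,y_\nu(\kappa))$ and $\Lambda_\nu(0)=1$.

**Theorem 3.1 (Exact noise level).** Fix $p,\varepsilon\in(0,1)$ and let $\nu=\psi(p)/p-1$. If $p_n\ge p$ for all $n$, then w.h.p., simultaneously for all $n\ge1$,
$$
\|\mathcal E_n(a)\|_{op}^2\le(1+\varepsilon)\,d\,\Lambda_\nu(c_n/d).
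$$
Under the greedy policy with constant rate $p$, w.h.p., simultaneously for all $n$ with $c_n\ge1$,
$$
\|\mathcal E_n(a)\|_{op}^2\ge(1-\varepsilon)\,d\,\Lambda_\nu(c_n/d).
$$
Moreover, $y_\nu(\kappa)>\max\{\sqrt\kappa,\nu\kappa\}$ for every $\kappa>0$.

The proof is in Appendix A. The top singular value of the selected noise matches that of a real factor of strength $y_\nu(\kappa)$. Thresholding along a *fixed* direction gives a spiked model of strength $\nu\kappa$, which is invisible when $\nu^2\kappa\le1$. The greedy policy always creates an outlier, and its top eigenvalue is always the larger one.

The table gives limits of $\|\mathcal E_n(a)\|_{op}^2/d$ at $c_n=d$, rounded to two decimals.

| Rate $p$ | Random assignment | Fixed direction | Worst adaptive policy | Total-noise bound |
|---|---|---|---|---|
| $1/2$ | 4 | 4 | 4.75 | 5.83 |
| $1/3$ | 4 | 4.14 | 5.42 | 7.46 |

Theorem 3.1 comes from a more general result, which follows a policy along its own realized rates. For a measurable schedule $p:[0,T]\to[0,1]$, define
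$$
\kappa(t)=\int_0^tp(s)\,ds,\qquad \ell(t)=1+\int_0^t\psi(p(s))\,H(\kappa(s),\ell(s))\,ds,\tag{5}
$$
with $0\cdot\infty=0$. By Lemma A.1 there is a unique solution $\ell=\ell^{p}$.

**Theorem 3.2 (Pathwise noise level).** Fix $T,\varepsilon>0$. Given any policy, let $\ell$ solve (5) with $p(t)=p_{\lceil td\rceil}$. Then w.h.p., simultaneously for all $n\le Td$,
$$
\|\mathcal E_n(a)\|_{op}^2\le d\,(\ell(n/d)+\varepsilon).
$$
If the policy is greedy, then w.h.p. also $\|\mathcal E_n(a)\|_{op}^2\ge d\,(\ell(n/d)-\varepsilon)$ for all $n\le Td$ with $c_n\ge1$.

**Corollary 3.3 (Unrestricted policies).** Let $n=\lfloor Td\rfloor$ and $0<\kappa\le T$, and put
$$V(T,\kappa)=\sup\Big\{\ell^p(T):\int_0^Tp=\kappa\Big\}.$$
Every sequence of policies with $c_n/d\to\kappa$ in probability satisfies $\|\mathcal E_n(a)\|_{op}^2/d\le V(T,\kappa)+o_P(1)$. Some such sequence attains equality.

The idea is that selection cannot move the bulk of the spectrum. Given the bulk, an accepted vector raises an isolated top eigenvalue by about $H$ times its squared projection on the top eigenvector. A soft maximum shows that nothing is gained by growing several outliers at once.

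**Proof of Theorem 3.2.** We prove the bounds with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. All error terms are uniform over $n\le Td$ and over policies.

Write $\kappa_n=\kappa(n/d)$ and $\ell_n=\ell(n/d)$. By Lemma A.1, $\ell_n$ is bounded, $\ell_n\ge e(\kappa_n)$, and $\ell_n-\ell_{n-1}=O(d^{-1/2})$. Let $k_0$ be the constant of Lemma B.1.

In round $n$, let $(\lambda_i,v_i)$ be the eigenpairs of $S_{n-1}$ and put $g_i=\langle\epsilon_n,v_i\rangle$. Given $\mathcal F_{n-1}$, the $g_i$ are independent standard normals. We use two predictable levels: $z_n=\ell_{n-1}+3\varepsilon$ for the upper bound and $z_n=\ell_{n-1}$ for the lower bound. For each, define
$$
\omega_n=\sum_{i>k_0}\frac{g_i^2}{dz_n-\lambda_i},\qquad H_n=H\big(\kappa_{n-1},\max\{z_n,1+\varepsilon\}\big).
$$
The $H_n$ are predictable and bounded. We use $\omega_n$ only when $dz_n>\lambda_{k_0+1}$.

*A good event.* The following hold together w.h.p.

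- The conclusions of Lemma B.1 hold.
- For $D_n=I_n$, and for the two sequences $D_n$ defined below, all partial sums of $D_n-\mathbb E[D_n\mid\mathcal F_{n-1}]$ are at most $d^{2/3}$ in absolute value. This is Doob's inequality, since the second moments are bounded. In particular, $c_n/d=\kappa_n+o(1)$.
- In every round, $\max_{i\le k_0}g_i^2\le4\log d$.
- In every round with $dz_n-\lambda_{k_0+1}\ge\varepsilon d$, the variable $\omega_n$ is within $d^{-1/3}$ of its conditional mean. This is Bernstein's inequality and a union bound.

On this event, Lemma B.1(a) and (b) give
$$
z_n\ge e(c_{n-1}/d)+2\varepsilon\quad\Longrightarrow\quad \omega_n<1\ \text{ and }\ \frac1{1-\omega_n}=(1+o(1))H_n.\tag{6}
$$

*Upper bound.* Take $z_n=\ell_{n-1}+3\varepsilon$, so that (6) applies in every round. Let $\beta=d^{-1/4}$ and $\Phi(S)=\beta^{-1}\log\operatorname{tr}e^{\beta S}$. Then $\lambda_1(S)\le\Phi(S)\le\lambda_1(S)+o(d)$. Put
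$$
D_n=I_nH_n\sum_{i\le k_0}\pi_ig_i^2,\qquad \pi_i=\frac{e^{\beta\lambda_i}}{\operatorname{tr}e^{\beta S_{n-1}}}.
$$
For $t\in((n-1)/d,n/d]$, uniform continuity and monotonicity give
$$H_n=H(\kappa(t),\ell(t)+3\varepsilon)+o(1)\le H(\kappa(t),\ell(t))+o(1).$$
Hence, by (1) and (5),
$$
\mathbb E[D_n\mid\mathcal F_{n-1}]\le\psi(p_n)H_n\le d(\ell_n-\ell_{n-1})+o(1).\tag{7}
$$

Call round $n$ *high* if $\lambda_1(S_{n-1})\ge d(\ell_{n-1}+4\varepsilon)$. In a high round, Lemma B.2(b) and (6) give
$$
\Phi(S_n)-\Phi(S_{n-1})\le(1+o(1))D_n+\frac d\beta e^{-\beta\varepsilon d}.
$$
In any other round, Lemma B.2(a) gives $\lambda_1(S_n)\le d(\ell_{n-1}+4\varepsilon)+O(\log d)$.

Fix $n$, and let $j\le n$ be the last round that is not high. It exists because round 1 is not high. Summing over the rounds after $j$ and using (7),
$$
\lambda_1(S_n)\le\Phi(S_n)\le d(\ell_j+4\varepsilon)+d(\ell_n-\ell_j)+o(d)\le d(\ell_n+5\varepsilon).
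$$

*Lower bound.* Let the policy be greedy, with $v_1$ the eigenvector it uses. Take $z_n=\ell_{n-1}$ and $D_n=I_nH_ng_1^2$. Call round $n$ *low* if $c_{n-1}\ge1$ and $\lambda_1(S_{n-1})\le d(\ell_{n-1}-4\varepsilon)$.

In a low round, Lemma B.1(c) implies $z_n\ge e(c_{n-1}/d)+3\varepsilon$, so (6) applies. Lemma B.2(c) and equality in (1) then give
$$
\lambda_1(S_n)-\lambda_1(S_{n-1})\ge(1-o(1))D_n,\qquad
\mathbb E[D_n\mid\mathcal F_{n-1}]=d(\ell_n-\ell_{n-1})+o(1).
$$

Fix $n$ with $c_n\ge1$, and let $j\le n$ be the last round that is not low. We claim that $\lambda_1(S_j)\ge d(\ell_j-4\varepsilon-o(1))$. If $c_{j-1}\ge1$, this follows from the definition of a low round. Otherwise $c_j=1$, since either $j=n$ or round $j+1$ is low. Then $\kappa_j=o(1)$, so $\ell_j=1+o(1)$ by Lemma A.1, and the claim follows from Lemma B.1(c). Summing over the rounds after $j$ gives $\lambda_1(S_n)\ge d(\ell_n-5\varepsilon)$. ∎

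## 4 Applications to Panel Data

In the panel model of [1], unit $n$ has $d=T_0$ pre-treatment outcomes $Z_n$. Their mean $X_n$ follows a latent factor model, and the intervention is assigned after $Z_n$ is seen. The rows of $\mathbf Z_n(a)$ form the donor pool for intervention $a$.

### 4.1 Choosing the Number of Factors

In practice $r$ is often estimated by counting the singular values of the donor pool above a cutoff.

**Corollary 4.1 (Smallest valid cutoff).** Under the hypotheses of Theorem 3.1, w.h.p. and for all $n$, at most $r$ squared singular values of $\mathbf Z_n(a)$ exceed $(1+\varepsilon)d\Lambda_\nu(c_n/d)$. With $1-\varepsilon$ in place of $1+\varepsilon$, this fails already for $r=0$.

*Proof.* Weyl's inequality gives $\sigma_{r+1}(\mathbf Z_n(a))\le\|\mathcal E_n(a)\|_{op}$, with equality when $r=0$. Apply Theorem 3.1. ∎

For example, the Gavish–Donoho cutoff [17] for a square donor pool is $16d/3\approx5.33d$. By the table above, a policy that treats one third of the units can make this rule report a factor in pure noise.

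### 4.2 Losing a True Factor

Let $r=1$ and $X_n=V_nv$, where $v$ is a unit vector and the unit factors $V_n$ are independent $N(0,h)$. Take $n=\lfloor\kappa d/p\rfloor$. Under randomized assignment at rate $p$, the leading component is correlated with $v$ whenever $h\kappa>\sqrt\kappa$ [7].

**Theorem 4.2 (Displacement of a factor).** Run the greedy policy on $P^\perp Z_n$ at rate $p$, and let $\nu=\psi(p)/p-1$. If $h\kappa<y_\nu(\kappa)$, then $\|\widehat P_n(a)v\|\to0$ in probability. Consequently,
$$\|\widehat\theta_n(a)-\theta(a)\|\ge(1-o_P(1))\|\theta(a)\|.$$

For $p=1/2$ and $\kappa=1$, factors with $1<h<2.3$ are visible under randomization and lost under this policy.

*Proof.* Write $Z=\mathbf Z_n(a)$, $G=ZP^\perp Z^\top$ and $\zeta=Zv$, so that $ZZ^\top=G+\zeta\zeta^\top$. Given $G$, the vector $\zeta$ is $N(0,(1+h)I)$. By Theorem 3.1, $\lambda_1(G)/d\to\Lambda_\nu(\kappa)$.

Fix $z>\Lambda_\nu(\kappa)$. Lemma B.1, adjusted for the number of zero eigenvalues, gives
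$$
\operatorname{tr}(dz-G)^{-1}\to\frac1{1+y(\kappa,z)}+\frac{\kappa-1}z=\frac{\kappa}{\kappa+y(\kappa,z)}.
$$
The quadratic form $\zeta^\top(dz-G)^{-1}\zeta$ concentrates around $1+h$ times this trace.

Choose $\delta>0$ with $(1+\delta)(1+h)\kappa<\kappa+y_\nu(\kappa)$. Then w.h.p. $(1+\delta)\zeta^\top(dz-G)^{-1}\zeta<1$, and so $G+(1+\delta)\zeta\zeta^\top\prec dzI$. Testing on the top left singular vector $\hat u$ of $Z$ gives
$$\lambda_1(G)+\delta\langle\zeta,\hat u\rangle^2<dz.$$
Letting $z\downarrow\Lambda_\nu(\kappa)$ shows that $\langle\zeta,\hat u\rangle^2=o_P(d)$. Hence $\|\widehat P_n(a)v\|^2=\langle\zeta,\hat u\rangle^2/\sigma_1(Z)^2\to0$. Now apply (2). ∎

## 5 Seldom-Selected Actions

The analysis of [1] requires $\sigma_r(\mathbf X_n(a))\ge2\sqrt n$ or more, and its authors note that it may be loose for rarely chosen actions. We find the exact requirement for the learned subspace when
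$$
m\to\infty,\qquad \frac nm\to\infty,\qquad \frac{2m\log(n/m)}d\to b\in(0,\infty).\tag{8}
$$
Here $m$ bounds the number of selections, and $m\ll d\ll n$. Define $t\in(0,1)$ and $s_*>0$ by
$$
b=\frac{2t^2}{1-t}+\log(1-t^2),\qquad s_*^2=\frac{2t(1+t)}{1-t}.\tag{9}
$$
The first expression increases from $0$ to $\infty$, so $t$ is unique.

**Theorem 5.1 (Adaptive phase transition).** Assume (8) and $r\ge1$. There is $\gamma>0$, depending only on $b$, such that the following hold.

(a) Let $s>s_*$. For every environment and policy, w.h.p.,
$$
c_n\le m\ \text{ and }\ \sigma_r(\mathbf X_n(a))\ge s\sqrt d\quad\Longrightarrow\quad\|\widehat P_n(a)-P\|_{op}\le1-\gamma .
$$

(b) Let $0<s<s_*$. There are an environment, a policy and a unit vector $v\in W^*$ such that w.h.p. $c_n\le m$ and $\sigma_r(\mathbf X_n(a))=s\sqrt d$, while $\|\widehat P_n(a)v\|\to0$ in probability.

In case (b), inequality (2) shows that for $\theta(a)=v$, PCR is asymptotically no better than the estimate zero.

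The critical squared signal $s_*^2d$ is of larger order than the nonadaptive threshold $\sqrt{md}$, and of smaller order than $n$. Since $\gamma$ does not depend on $s$, the worst-case overlap jumps at the threshold. In the classical spiked model it rises continuously from zero.

The proof is in Appendix C. The extremal policy divides its selections among three effects. It cancels part of the signal, lowers the noise along the signal's left singular vector, and raises the noise elsewhere.

## 6 Conclusion

The worst-case norm of adaptively selected Gaussian noise is determined by the selection rates through one differential equation, and greedy selection attains it. This yields the exact cutoff for rank selection. For seldom-selected actions we also obtain the exact threshold for the learned subspace.

For actions taken at a constant rate, Theorem 4.2 gives only a region of failure. The exact threshold there remains open, since a policy may also act on the signal coordinates.

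## References

1. A. Agarwal, K. Harris, J. Whitehouse, Z. S. Wu. Adaptive principal component regression with applications to panel data. NeurIPS 2023; arXiv:2307.01357.
2. A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.
3. Y. Guo, Z. Xu, S. Murphy. Online learning in bandits with predicted context. arXiv:2307.13916.
4. S. Manikantan, A. Bhattacharjee. Adaptive random matrices in Gaussian bandits: spectral universality and selection-induced outliers. arXiv:2609.30321.
5. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
6. F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
7. D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.
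8. J. Blanchard, C. Cartis, J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Review*, 2011.
9. T. T. Cai, T. Jiang, X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. arXiv:1905.08757.
10. Z. Dong, T. Jiang, T. Pham, J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.
11. S. Bhamidi, D. Gamarnik, S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259.
12. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
13. D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 2018.
14. N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.*, 1995.
15. E. C. Kızıldağ, S. Li. Stable and online algorithms for random matrix discrepancy. arXiv:2610.01591.
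16. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
17. M. Gavish, D. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inform. Theory*, 2014.
18. C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

## Appendix A: Results on the Differential Equation

**Lemma A.1.** Equation (5) has a unique solution. For a constant $C$ depending only on $T$,
$$
e(\kappa(t))\le\ell(t)\le C,\qquad \frac{d}{dt}(\ell(t)-1)^2\le C\psi(p(t))\quad\text{a.e.}
$$
In particular, $\ell$ is uniformly $\frac12$-Hölder and $(\ell(t)-1)^2\le C\sqrt{3T\kappa(t)}$. The map $p\mapsto\ell^p$ is uniformly continuous from $L^1$ to the supremum norm.

*Proof.* Since $H$ is nonincreasing in its second argument, the distance between two solutions of the differential equation never increases. This gives uniqueness.

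For the initial value $1+\delta$, with $0<\delta\le1$, the right side is bounded by (3) and continuous in $\ell$. Carathéodory's theorem gives a solution $\ell_\delta$. As $\delta\downarrow0$, these solutions decrease to a limit $\ell$ with $0\le\ell_\delta-\ell\le\delta$. Monotone convergence shows that $\ell$ satisfies (5).

By (3),
$$(\ell-1)\dot\ell\le\psi(p)(\ell+1+\sqrt T),$$
which gives both upper bounds. On any interval where $\ell<e(\kappa)$, we have
$$\dot\ell=\psi(p)(1+\kappa^{-1/2})\ge p\,(1+\kappa^{-1/2})=\frac d{dt}e(\kappa).$$
Since $\ell(0)=e(0)$, no such interval exists.

For continuity, it suffices to treat $\ell_\delta$ with $\delta$ fixed. For two schedules $p$ and $\tilde p$, monotonicity of $H$ gives
$$
\frac d{dt}|\ell_\delta-\tilde\ell_\delta|\le\sup_{1+\delta\le z\le C+1}\big|\psi(p)H(\kappa,z)-\psi(\tilde p)H(\tilde\kappa,z)\big|.
$$
By uniform continuity of $\psi$ and $H$, the integral of the right side tends to zero with $\|p-\tilde p\|_1$. ∎

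**Proof of Corollary 3.3.** A schedule with integral $\kappa'$ is within $L^1$ distance $|\kappa-\kappa'|$ of one with integral $\kappa$. So $V$ is continuous in $\kappa$ by Lemma A.1. The upper bound follows from Theorem 3.2 and $c_n/d=\int_0^Tp+o_P(1)$.

For equality, approximate a nearly optimal schedule by step functions of mesh $1/d$, and run the greedy policy at those rates. Apply Theorem 3.2 and Lemma A.1, and take a diagonal sequence. ∎

**Proof of Theorem 3.1.** *Solving the equation.* Let $k(y)$ be the integral in (4), and put $R(s)=(s/(1+s))^{1/\nu}$. The substitution $u=R(s)/R(y)$ gives $k(y)R(y)=\int_0^ys^2R'(s)\,ds$. Hence
$$
0<k(y)<y^2,\qquad k'(y)=\frac{y^2-k(y)}{\nu y(1+y)}\in\Big(0,\frac1\nu\Big).
$$
Also $k(y)\to\infty$ as $y\to\infty$, by monotone convergence in (4). So $y_\nu=k^{-1}$ is well defined and exceeds $\max\{\sqrt\kappa,\nu\kappa\}$.

We have $\Lambda_\nu(0+)=1$. With $y=y_\nu(\kappa)$,
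$$
\Lambda_\nu'(\kappa)=1+\frac1y+\Big(1-\frac\kappa{y^2}\Big)\frac{\nu y(1+y)}{y^2-\kappa}=(1+\nu)H(\kappa,\Lambda_\nu(\kappa)).\tag{10}
$$

*Rounds $n\le Td$.* If $p(t)\ge p$, concavity gives $\psi(p(t))\le(1+\nu)p(t)$. By (10), the difference $\ell(t)-\Lambda_\nu(\kappa(t))$ cannot increase while it is positive. It is therefore never positive. At constant rate $p$ it is zero, by uniqueness. Theorem 3.2 and $c_n/d=\kappa(n/d)+o(1)$ now give both claims for $n\le Td$, for any fixed $T$.

*Rounds $n>Td$.* Fix a small $\delta>0$. For a unit vector $v$, the variables $I_i\langle\epsilon_i,v\rangle^2$ are conditionally subexponential with absolute constants. The martingale Bernstein inequality, a $1/4$-net and (1) show that
$$
\lambda_1(S_n)\le(1+\nu)\sum_{i\le n}p_i+\delta n,\qquad \Big|c_n-\sum_{i\le n}p_i\Big|\le\delta n,
$$
except with probability at most $4\cdot9^de^{-c\delta^2n}$.

Under the greedy policy, round $i$ raises $\lambda_1$ by at least $I_i\langle\epsilon_i,v\rangle^2$, where $v$ is the current top eigenvector. These variables are independent with mean $\psi(p)$. So $\lambda_1(S_n)\ge(\psi(p)-\delta)n$, except with probability at most $e^{-c\delta^2n}$.

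For large $T$, these probabilities sum over $n>Td$ to $o(1)$. By (10) and $1\le H\le1+\kappa^{-1/2}$, we have $\Lambda_\nu(\kappa)\ge(1+\nu)\kappa$ and $\Lambda_\nu(\kappa)/\kappa\to1+\nu$. Since $c_n\ge(p-\delta)n$, choosing $\delta$ small and then $T$ large finishes the proof. ∎

## Appendix B: Technical Lemmas for Theorem 3.2

We use the following standard facts. Let $G$ be a $k\times d$ standard Gaussian matrix.

- *Marchenko–Pastur law.* If $k/d\to\kappa\ge0$, the spectral distribution of $G^\top G/d$ converges weakly in probability to a law $\mu_\kappa$. This law depends continuously on $\kappa$, equals $\delta_0$ at $\kappa=0$, and has right edge $e(\kappa)$ for $\kappa>0$. For $z>e(\kappa)$, $\int(z-x)^{-1}d\mu_\kappa(x)=1/(1+y(\kappa,z))$.
- *Norm bound.* $\mathbb P(\|G\|_{op}>\sqrt k+\sqrt d+u)\le e^{-u^2/2}$.
- *Gaussian isoperimetry.* If $\mathbb P(G\in\mathcal G)\ge1/2$, the Frobenius distance from $G$ to $\mathcal G$ exceeds $u$ with probability at most $e^{-u^2/2}$.
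- *Mirsky's inequality.* $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$.
- *Golden–Thompson inequality.* $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.

**Lemma B.1 (Selection does not move the bulk).** Fix $T,\varepsilon>0$. There is a constant $k_0\ge1$ such that the following holds w.h.p., uniformly over all sets $N\subset\{1,\dots,\lfloor Td\rfloor\}$. With $\kappa=|N|/d$, the eigenvalues $\lambda_i$ of $\sum_{j\in N}\epsilon_j\epsilon_j^\top$ satisfy:

(a) $\lambda_{k_0+1}\le d(e(\kappa)+\varepsilon)$.

(b) $\sum_{i>k_0}(dz-\lambda_i)^{-1}=1/(1+y(\kappa,z))+o(1)$, uniformly over $z\ge e(\kappa)+2\varepsilon$.

(c) $\lambda_1\ge d(e(\kappa)-\varepsilon)$ if $N\neq\emptyset$.

*Proof.* Let $\mathcal G_k$ be the set of $k\times d$ matrices $G$ with two properties: $\|G\|_{op}^2\le d(e(k/d)+\eta_d)$, and the spectral distribution of $G^\top G/d$ is within $\eta_d$ of $\mu_{k/d}$ in the bounded Lipschitz metric. For some $\eta_d\to0$, every $\mathcal G_k$ with $k\le Td$ has Gaussian measure at least $1/2$. Uniformity in $k$ follows by passing to subsequences along which $k/d$ converges.

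By isoperimetry and a union bound, with probability at least $1-2^{Td}e^{-Td}$, the noise matrix of every set $N$ is within Frobenius distance $\sqrt{2Td}$ of some $G'\in\mathcal G_{|N|}$. Mirsky's inequality gives
$$\sum_i\big(\sqrt{\lambda_i}-\sigma_i(G')\big)^2\le2Td.$$
Each $\lambda_i>d(e(\kappa)+\varepsilon)$ contributes at least $c(T,\varepsilon)d$ to this sum. This proves (a).

The same inequality shows that the empirical laws of $\sqrt{\lambda_i/d}$ and $\sigma_i(G')/\sqrt d$ are within Wasserstein distance $\sqrt{2T/d}$. So the empirical law of $\lambda_i/d$ is within $o(1)$ of $\mu_\kappa$, uniformly in $N$.

For (b), integrate the functions $x\mapsto1/(z-\min\{x,e(\kappa)+\varepsilon\})$. They are uniformly bounded and Lipschitz, and the first $k_0$ eigenvalues contribute $O(1/d)$.

For (c), choose $\kappa_0>0$ with $e(\kappa_0)\le1+\varepsilon/2$. If $\kappa\le\kappa_0$, use $\lambda_1\ge\min_{j\le Td}\|\epsilon_j\|^2=(1-o(1))d$. If $\kappa_0\le\kappa\le T$, use that $\mu_\kappa([e(\kappa)-\varepsilon/2,e(\kappa)])$ is bounded away from zero. ∎

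**Lemma B.2 (One update).** Let $S$ be a symmetric $d\times d$ matrix with eigenvalues $\lambda_i$, and let a vector $g$ have coordinates $g_i$ in its eigenbasis. Let $k_0\ge1$, $\beta>0$ and $z>\lambda_{k_0+1}$. Suppose
$$\omega:=\sum_{i>k_0}\frac{g_i^2}{z-\lambda_i}<1.$$
Put $q=\sum_{i\le k_0}g_i^2/(1-\omega)$, $\pi_i=e^{\beta\lambda_i}/\operatorname{tr}e^{\beta S}$ and $\Phi(S)=\beta^{-1}\log\operatorname{tr}e^{\beta S}$. Then:

(a) $\lambda_1(S+gg^\top)\le\max\{z,\lambda_1+q\}$.

(b) $\displaystyle\Phi(S+gg^\top)-\Phi(S)\le\frac{e^{\beta q}}{1-\omega}\sum_{i\le k_0}\pi_ig_i^2+\frac d\beta e^{-\beta(\lambda_1-z)}$.

(c) $\lambda_1(S+gg^\top)\ge\min\{z,\lambda_1+g_1^2/(1-\omega)\}$.

*Proof.* Split the eigenbasis after $k_0$ coordinates, writing $S=S'\oplus S''$ and $g=(g',g'')$. For $x\ge z$, put $\omega(x)=g''^\top(x-S'')^{-1}g''\le\omega$. The block $x-S''-g''g''^\top$ is positive definite. By the Sherman–Morrison formula, its Schur complement in $x-S-gg^\top$ is
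$$
x-S'-\frac{g'g'^\top}{1-\omega(x)}\succeq x-B,\qquad B:=S'+\frac{g'g'^\top}{1-\omega}.
$$
So for every $x\ge z$, the matrix $S+gg^\top$ has no more eigenvalues above $x$ than $B$ does. This proves (a), and also shows that
$$\operatorname{tr}e^{\beta(S+gg^\top)}\le\operatorname{tr}e^{\beta B}+de^{\beta z}.$$
Golden–Thompson and $e^{\beta q}-1\le\beta qe^{\beta q}$ give
$$
\operatorname{tr}e^{\beta B}\le\operatorname{tr}e^{\beta S}+\frac{\beta e^{\beta q}}{1-\omega}\sum_{i\le k_0}e^{\beta\lambda_i}g_i^2.
$$
Divide by $\operatorname{tr}e^{\beta S}$ and use $\log(1+u)\le u$ to obtain (b).

For (c), we may assume $g_1\ne0$ and $x:=\lambda_1(S+gg^\top)\le z$. Then $x>\lambda_1$, and the eigenvalue equation gives
$$1=\sum_i\frac{g_i^2}{x-\lambda_i}\ge\frac{g_1^2}{x-\lambda_1}+\omega.\qquad∎$$

## Appendix C: Proof of Theorem 5.1

### C.1 Above the Threshold

*A bound for all subsets.* For a set of $m$ rounds with noise matrix $E$, put
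$$
W=\frac{EP^\perp E^\top}d,\qquad x_1=\lambda_m(W),\qquad x_2=\lambda_1(W),\qquad w=\frac{\|EP\|_F}{\sqrt d}.
$$
There are $\binom nm\le e^{(b/2+o(1))d}$ such sets. By the norm bound, w.h.p. all of them satisfy $\|E\|_{op}\le(2+\sqrt b)\sqrt d$.

For orthonormal $u_1,u_2\in\mathbb R^m$, the variables $dw^2$, $d\,u_1^\top Wu_1$ and $d\,u_2^\top Wu_2$ are independent chi-squares, with $mr$, $d-r$ and $d-r$ degrees of freedom. Put $\xi=w^2+t(u_2^\top Wu_2-u_1^\top Wu_1)$. For fixed $\vartheta\in(0,1)$,
$$
\mathbb Ee^{\vartheta d\xi/2}=(1-\vartheta)^{-mr/2}(1-\vartheta^2t^2)^{-(d-r)/2}\le e^{o(d)}(1-t^2)^{-d/2}.
$$

For fixed $\delta\in(0,1/4)$, the orthonormal pairs have a $\delta$-net of size $e^{O(m)}=e^{o(d)}$. Since $\|W-x_1I\|_{op}=x_2-x_1$, some pair in the net has
$$u_2^\top Wu_2-u_1^\top Wu_1\ge(1-4\delta)(x_2-x_1).$$
Apply Markov's inequality and a union bound over sets and net points. Then let $\vartheta\uparrow1$ and $\delta\downarrow0$. Uniformly over the sets,
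$$
w^2+t(x_2-x_1)\le b-\log(1-t^2)+o_P(1)=\frac{t}{1+t}s_*^2+o_P(1).
$$
This and the Cauchy–Schwarz inequality give
$$
w+\sqrt{x_2-x_1}\le s_*+o_P(1),\qquad w\le s_*/\sqrt2+o_P(1).\tag{11}
$$
Deleting rows cannot increase $w$, $x_2-x_1$ or $\|E\|_{op}$. So the bounds also hold for the selected rounds whenever $c_n\le m$. From now on $E,W,w,x_1,x_2$ refer to those rounds.

*The learned subspace.* Write $Z=\mathbf Z_n(a)$ and $s'=s-w$. Then $\sigma_r(ZP)\ge s'\sqrt d$. By (11), w.h.p. $s'\ge s_*/4$ and $s'^2+x_1>x_2$.

Let $\mathcal U$ be the $r$-dimensional column space of $ZP$, with projection $\Pi$. Choose $\mu$ strictly between $dx_2$ and $d(s'^2+x_1)$, and put
$$Q=ZZ^\top-\mu I=ZPZ^\top+dW-\mu I.$$
The form $Q$ is positive definite on $\mathcal U$ and negative definite on $\mathcal U^\perp$. Its positive spectral subspace $\widehat{\mathcal U}$ is therefore the top-$r$ left singular subspace of $Z$.

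The next step is a form of the Davis–Kahan $\tan2\theta$ theorem [18]; we include its short proof. With $\Sigma=2\Pi-I$, we have $\Sigma Q+Q\Sigma\succ0$. Compressing to the invariant subspace $\widehat{\mathcal U}$ gives $\widehat\Sigma\widehat Q+\widehat Q\widehat\Sigma\succ0$, where $\widehat Q\succ0$. Testing on the eigenvectors of $\widehat\Sigma$ shows that $\widehat\Sigma\succ0$. Thus $\|\Pi u\|^2>1/2$ for every unit $u\in\widehat{\mathcal U}$.

Every vector in the range of $\widehat P_n(a)$ is a multiple of $Z^\top u$ for such a $u$, and
$$
\frac{\|P^\perp Z^\top u\|}{\|PZ^\top u\|}\le\frac{\|E\|_{op}}{s'\sqrt{d/2}}\le\frac{4\sqrt2\,(2+\sqrt b)}{s_*}.
$$
This bounds the tangent of the largest principal angle between the learned subspace and $W^*$ by a function of $b$. The sine of that angle is $\|\widehat P_n(a)-P\|_{op}$, which proves (a). ∎

### C.2 Below the Threshold

Let $J(x)=x-1-\log x$. We regard the stream of rounds as infinite and show that the construction ends before round $n$ w.h.p.

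**Lemma C.1 (Steering the noise).** Assume (8). Let $v$ be a unit vector, and let $x>0$, $w\ge0$ and $\alpha\in(0,1]$ satisfy $w^2+J(x)<\alpha b$. Put $k=\lfloor\alpha m\rfloor$. There are a deterministic unit vector $u\in\mathbb R^k$ and an online rule which selects $k$ noise vectors within $o_P(n)$ rounds, such that their matrix $E$ satisfies
$$
\big\|E-(L\Gamma-w\sqrt d\,uv^\top)\big\|_{op}=o_P(\sqrt d).
$$
Here $\Gamma$ is a $k\times d$ standard Gaussian matrix, and $L$ is the Cholesky factor of $I+(x-1)uu^\top$.

*Proof.* We choose $u$ so that every row needs about the same amount of steering. Put
$$D(q)=1+(x-1)q,\qquad \rho(q)=\frac{(x-1)^2q}{D(q)}.$$
On $[0,1]$, the function $\rho$ is nondecreasing and has integral $J(x)$. Choose $\delta>0$ with $A:=J(x)+w^2+\delta<\alpha b$. Define $0=q_0<\dots<q_k=1$ by
$$\int_{q_{j-1}}^{q_j}(\rho(q)+w^2+\delta)\,dq=A/k,$$
and put $u_j=\sqrt{q_j-q_{j-1}}$. Then
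$$
u_j^2\big(\rho(q_{j-1})+w^2+\delta\big)\le A/k.\tag{12}
$$
The $j$th leading principal minor of $LL^\top$ is $D(q_j)$. Hence
$$
L_{jj}^2=\frac{D(q_j)}{D(q_{j-1})}=1+O(1/k),\qquad\sum_{i<j}L_{ji}^2=1+(x-1)u_j^2-L_{jj}^2=u_j^2\rho(q_{j-1}).
$$

*The rule.* Given $\Gamma_1,\dots,\Gamma_{j-1}$, put
$$h_j=\sum_{i<j}L_{ji}\Gamma_i-w\sqrt d\,u_jv,\qquad f_j=h_j/\|h_j\|,$$
with $f_j=v$ if $h_j=0$. Select the first new noise vector with $\langle\epsilon,f_j\rangle\ge\|h_j\|$, and call it $E_j$. Define $\Gamma_j$ by replacing the $f_j$-coordinate of $E_j$ with a fresh standard normal $g_j$. The selection does not affect the component orthogonal to $f_j$, so the $\Gamma_j$ are independent $N(0,I_d)$.

*The error.* We have
$$E_j=h_j+\Gamma_j+(o_j-g_j)f_j,\qquad o_j=\langle E_j,f_j\rangle-\|h_j\|.$$
The overshoot $o_j$ has conditional density proportional to $e^{-o^2/2-\|h_j\|o}$ on $[0,\infty)$, so $\mathbb Eo_j^2\le1$. The last terms therefore form a matrix of Frobenius norm $O_P(\sqrt k)=o_P(\sqrt d)$. Replacing $\Gamma_j$ by $L_{jj}\Gamma_j$ costs $O_P(\sqrt d/k)$ in operator norm. This proves the approximation.

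*The time.* The vector $h_j/u_j$ has law $N(-w\sqrt d\,v,\rho(q_{j-1})I_d)$. By Gaussian concentration and (12), w.h.p. every $j\le k$ satisfies
$$
\|h_j\|^2\le\frac{dA}k=\Big(\frac A{\alpha b}+o(1)\Big)\,2\log\frac nm.
$$
Whenever this bound holds, the conditional expected wait for row $j$ is at most $(n/m)^{A/(\alpha b)+o(1)}=o(n/m)$. By Markov's inequality, the total wait is $o_P(n)$. ∎

**Proof of Theorem 5.1(b).** Put
$$x_1=\frac1{1+t},\qquad x_2=\frac1{1-t},\qquad w_*=t\sqrt{x_2-x_1}.$$
Substituting into (9) gives
$$
w_*^2+J(x_1)+J(x_2)=b,\qquad w_*+\sqrt{x_2-x_1}=s_*.
$$
Since $0<s<s_*$, we can take $w$ slightly below $w_*$ with $x_1+(s-w)^2<x_2$. Then choose $\alpha_1+\alpha_2<1$ with $w^2+J(x_1)<\alpha_1b$ and $J(x_2)<\alpha_2b$.

Let $v,v_2,\dots,v_r$ be an orthonormal basis of $W^*$, and fix $R>\max\{s,\sqrt{x_2}\}$. The environment and the policy proceed in three phases.

1. Present $X=R\sqrt d\,v_i$ for $i=2,\dots,r$, and select each of these rounds.
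2. Run Lemma C.1 with $(x_1,w,\alpha_1)$, and call its vector $u$. While the rule waits for its $j$th row, present $X=s\sqrt d\,u_jv$.
3. Run Lemma C.1 with $(x_2,0,\alpha_2)$, and call its vector $u'$. Present $X=0$.

Afterwards $a$ is never taken. Each $X_n$ is a known function of the past, so the policy can compute $\epsilon_n$ from $Z_n$. W.h.p. the phases end before round $n$, with $c_n\le m$ and $\sigma_r(\mathbf X_n(a))=s\sqrt d$.

Stack the noise of phase 1 and the two Gaussian matrices from Lemma C.1 into one standard Gaussian matrix $\Gamma$. It has $o(d)$ rows, so
$$\|\Gamma\Gamma^\top/d-I\|_{op}=o_P(1),\qquad \|\Gamma P\|_{op}=o_P(\sqrt d).$$
Write $Z=\mathbf Z_n(a)$. Up to $o_P(1)$ in operator norm,
$$
\frac{ZZ^\top}d=(1+R^2)I_{r-1}\ \oplus\ \big(I+(x_1+(s-w)^2-1)uu^\top\big)\ \oplus\ \big(I+(x_2-1)u'u'^\top\big).
$$
The $r$th eigenvalue on the right is $x_2$, and the next is $\max\{1,x_1+(s-w)^2\}<x_2$. So the matrix $\widehat U$ of the top $r$ left singular vectors of $Z$ is asymptotically orthogonal to $(0,u,0)$. On the other hand,
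$$Zv=(s-w)\sqrt d\,(0,u,0)+o_P(\sqrt d).$$
Therefore
$$
\|\widehat P_n(a)v\|\le\frac{\|\widehat U^\top Zv\|}{\sigma_r(Z)}=o_P(1).\qquad∎
$$
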